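# Crosstalk between random spatial maps in a sparsely firing attractor network: the exponent 2/3 for free diffusion of the clump

Claude

*Autonomous unpublished manuscript*

**Abstract.** In attractor models of hippocampal place cells, crosstalk between stored maps pins the clump of activity. We determine how many random maps Hebb's rule can store before this happens, when only $K=N^\kappa$ of the $N$ cells fire at a time, with $0<\kappa<1$. The maps are one-dimensional and the noise is proportional to the activity level $f=K/N$. The coupling kernel is a fixed cosine polynomial with positive coefficients, for which both the uniform state and a nondegenerate clump are locally stable. For $L=N^\lambda$ maps we prove that there are three regimes. If $\lambda<\min(\kappa,2-2\kappa)$, the clump performs Brownian motion in every map, with the single-map diffusion coefficient, and stays in that map for a time exponential in $K$. If $2-2\kappa<\lambda<\kappa$, it is pinned by barriers of height $f\sqrt L$ in units of the noise. If $\lambda>\kappa$, the retrieval state is frozen. Within this class of networks, the number of unpinned maps therefore reaches $N^{2/3-o(1)}$, and the exponent cannot be improved.

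## I. Introduction

A hippocampal place cell fires when the animal visits one region of its environment. These regions are reshuffled, apparently at random, from one environment to the next. Attractor networks account for this by storing each environment, or map, in recurrent couplings [2–5]. Ideally, such a network sustains a clump of activity at any position of any map, and the clump moves along the map at no cost.

Monasson and Rosay [1] studied this motion in a network of $N$ binary cells, of which a fixed fraction $f$ is active. With one map they found that the clump diffuses. With $L$ further maps stored by Hebb's rule, their replica calculation gives barriers of order $\sqrt L$, so free diffusion requires a bounded number of maps. They found this pinning to be largely insensitive to the parameters of the model.

Later work has sought to cure the problem by changing the couplings. Battista and Monasson [6] use maximal-margin learning to store many discrete positions in each map. Agmon and Burak [7] flatten the energy by numerical optimization of the weights. Another route, proposed earlier by Hopfield [8], is to drive the clump by adaptation. Recent work on Hebbian networks with general kernels concerns the replica-symmetric phase diagram [9]. On the rigorous side, Brownian motion of the collective phase is known for a single population of mean-field rotators [10]. We know of no published proof of free diffusion with a growing number of random maps.

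Here we keep Hebb's rule, random remapping and the dynamics of [1], and let $f$ vanish as a power of $N$. Sparse activity is a classical way to raise the capacity for discrete patterns [11]. Its role here is different: the clump keeps a fixed width, but the set of cells that carries it is continually renewed, and this averages out the crosstalk. For a class of smooth kernels on the ring, we show that the barriers drop from $\sqrt L$ to $f\sqrt L$, and we find the largest power of $N$ maps compatible with free diffusion.

The proofs use Gaussian auxiliary fields. Their local convexity goes back to Bovier and Gayrard's work on the Hopfield model [12], and their use for relaxation estimates follows Bauerschmidt and Bodineau [13]. The diffusion coefficient is identified by two variational bounds, in the spirit of Kipnis and Varadhan [14].

Section II defines the model and Section III states the results. Section IV computes the free-energy landscape. Section V treats pure diffusion, and Section VI treats pinning and freezing. Admissible kernels and three auxiliary estimates are given in the appendices.

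## II. The model and its retrieval state

A configuration is the set $S$ of active cells, with $|S|=K=fN$. Space is the ring $\mathbb R/2\pi\mathbb Z$, and $dx$ is its uniform probability measure. In map $\ell=0,\dots,L$, cell $j$ has its place field at $x_j^\ell$. The maps are independent uniform bijections from the cells to the regular grid of $N$ points. The couplings are

$$J_{ij}=\frac1N\sum_{\ell=0}^L g(x_i^\ell-x_j^\ell),\qquad g(x)=2\sum_{k=1}^r a_k\cos kx, \tag{1}$$

where $g$ does not depend on $N$. This smooth kernel replaces the box kernel of [1]. Adding a constant to $g$ has no effect, because $K$ is fixed. The noise level is $T=f$; any other constant ratio $T/f$ can be absorbed into $g$.

Put

$$\xi(x)=\big(\sqrt{2a_k}\cos kx,\ \sqrt{2a_k}\sin kx\big)_{k\le r},\qquad \xi_j^\ell=\xi(x_j^\ell),\qquad M_\ell(S)=\frac1K\sum_{j\in S}\xi_j^\ell .$$

On the grid, $\xi$ has mean zero and covariance $\Sigma=\mathrm{diag}(a_1,a_1,\dots,a_r,a_r)$. Translations act by rotations: $\xi(x+s)=R_s\xi(x)$. The Gibbs measure is

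$$\mu(S)\propto\exp\Big(\frac1T\sum_{\{i,j\}\subset S}J_{ij}\Big)\propto\exp\Big(\frac K2\sum_{\ell=0}^L|M_\ell(S)|^2\Big). \tag{2}$$

The dynamics $S_t$ is the joint-flip Metropolis dynamics of [1]. An active cell and a silent cell are drawn uniformly, and their exchange $S\to S'$ is accepted with probability $\min(1,\mu(S')/\mu(S))$. We choose the time unit so that attempts occur at rate $K$.

The mean-field free energy of a single map, and the associated activity profile, are

$$\Phi(m)=\tfrac12|m|^2-\log\int e^{m\cdot\xi}dx,\qquad \rho_m=\frac{e^{m\cdot\xi}}{\int e^{m\cdot\xi}dx}.$$

We assume throughout:

* **(A)** $0<a_k<1$ for every $k\le r$. In particular, the uniform state is locally stable.
* **(B)** $\Phi$ has a critical point $m^*$ with nonzero first harmonic, at which the Hessian is positive semidefinite with a one-dimensional kernel. That is, there is a stable clump whose only zero mode is translation.

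Appendix A verifies both conditions for the Fejér kernels $a_k=a\,(1-\frac k{r+1})$, for any $a\in(0,1)$ and all large enough $r$. Write $\rho=\rho_{m^*}$, and let $\mathcal C=\{R_xm^*\}$ be the circle of clumps.

Fix a small $\epsilon>0$, depending only on $g$ as specified in Section IV A. The configurations that retrieve map 0 form the set

$$\Omega=\Omega_\epsilon=\{S:\ \mathrm{dist}(M_0(S),\mathcal C)\le\epsilon,\ \ |M_\ell(S)|\le\epsilon\text{ for all }\ell\ge1\}.$$

The *retrieval state* is $\mu_\Omega=\mu(\cdot\,|\,\Omega)$. The dynamics always starts from $\mu_\Omega$, but it is not confined to $\Omega$. The clump position, and its free energy in units of $T$, are

$$x_c(S)=\arg\sum_{j\in S}e^{\mathrm ix_j^0},\qquad F(x)=-\log\mu_\Omega\big(|x_c-x|\le K^{-1/4}\big).$$

## III. Overview of results

Fix $\eta>0$. The positive constants $c,C$ may depend on $g,\epsilon,\eta$ and may change from line to line. An event concerning the maps holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. Set

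$$\delta=f\sqrt L .$$

The first three theorems assume

$$N^\eta(L+1)\le K\le N^{1-\eta}. \tag{3}$$

**Theorem 1 (stability).** *Assume (3). W.o.p., $\Omega$ is nonempty, and the dynamics leaves $\Omega$ before time $e^{cK}$ with probability at most $e^{-cK}$.*

**Theorem 2 (pure diffusion).** *Assume (3) and $\delta\le N^{-\eta}$. The following limits hold uniformly over a set of maps of overwhelming probability. First, $\max F-\min F\to0$. Second, the finite-dimensional distributions of $t\mapsto x_c(S_{Kt})$ converge to those of the stationary Brownian motion on the ring with generator $D\,\partial_x^2$. Here*

$$D=\inf\Big\{\mathcal D(\chi):\ \chi\text{ smooth},\ \int\chi'\rho\,dx=1\Big\}>0, \tag{4}$$

$$\mathcal D(\chi)=\frac12\iint\min\big(\rho(x),\rho(x')\big)\big(\chi(x)-\chi(x')\big)^2dx\,dx' .$$

The coefficient $D$ does not depend on $L$, and the case $L=0$ is included. By symmetry and a union bound, Theorems 1 and 2 hold for all $L+1$ maps at once. The projection on the zero mode used in [1] corresponds, up to normalization, to the trial function $\chi\propto\rho'$ in (4).

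**Theorem 3 (pinning).** *Assume (3) and $\delta\ge N^\eta$. Then $(F(0)-F)/\delta$ converges in law, in the uniform norm, to $W-W(0)$. Here $W$ is the centered Gaussian process with*

$$\mathbb E\,W(x)W(x')=C_\rho(x-x')^2\sum_{k=1}^r\frac{a_k^2}{(1-a_k)^2},\qquad C_\rho(s)=\int\rho(x)\rho(x+s)\,dx-1. \tag{5}$$

*Moreover, for every $\varsigma>0$ there is $c_\varsigma>0$ with the following property. For large $N$, with probability at least $1-\varsigma$ over the maps and the dynamics, the clump stays within $\varsigma$ of its initial position up to time $e^{c_\varsigma\delta}$.*

**Theorem 4 (freezing).** *Assume $N^\eta\le K\le N^{1-\eta}$ and $KN^\eta\le L\le N^{1/\eta}$. W.o.p., $\Omega$ is nonempty. If $S,S'$ are independent samples of $\mu_\Omega$, then $|S\cap S'|/K\to1$ and $x_c(S)-x_c(S')\to0$ in probability.*

For $K\sim N^\kappa$ and $L\sim N^\lambda$, with $0<\kappa<1$, these theorems give the whole phase diagram apart from its boundary lines.

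| Region | Law of the position under $\mu_\Omega$ | Regime |
|---|---|---|
| $\lambda<\min(\kappa,2-2\kappa)$ | uniform | pure diffusion |
| $2-2\kappa<\lambda<\kappa$ | one point | pinned |
| $\lambda>\kappa$ | one point | frozen |

Every $\lambda<2/3$ admits pure diffusion, with $\kappa=2/3$. No $\lambda>2/3$ does, for any $\kappa\in(0,1)$ other than the boundary value $\kappa=\lambda$, which the theorems do not cover. This is the sense in which the exponent is optimal. For $\kappa\le2/3$ the pinned regime is absent.

The factor $f$ has a simple origin. Each unretrieved map adds a fluctuation of order one to the log-weight of a given configuration. However, two typical configurations of the same clump share only a fraction of order $f$ of their active cells, and only this fraction of the fluctuation survives thermal averaging. The fixed-configuration estimate $\Delta E$ of [1] misses this effect. A formal expansion of the replica formula of [1], to first order in the load and then for $f\to0$, does reproduce the variance in (5). That limit is not considered there.

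## IV. The free-energy landscape

We assume (3) in this section and the next. Label the cells so that $x_j^0=x_j=2\pi j/N$. The symbols $\mathbb E$ and $\|\cdot\|_q$ refer to the other maps, and $q\ge2$ is arbitrary but fixed. Put $\tau=N^{-\eta/8}$.

### A. Auxiliary fields

Rotate $m^*$ so that its first two coordinates are $(m_1^*,0)$ with $m_1^*>0$. Points near $\mathcal C$ can be written uniquely as

$$m=R_x(m^*+y),\qquad y_2=0,$$

with Jacobian proportional to $m_1^*+y_1$. Let $\mathcal T$ be the tube $|y|\le\epsilon_0$.

Fix $a'\in(\max a_k,1)$, and take $\epsilon_0<m_1^*/2$ small enough for two properties to hold.

* The function $\Phi(m^*+y)$ is uniformly convex for $|y|\le\epsilon_0$. This is possible by (B), since the tangent to $\mathcal C$ has nonzero second coordinate.
* The grid average of $e^{\theta\cdot\xi}$ is at most $e^{a'|\theta|^2/2}$ for $|\theta|\le\epsilon_0$.

The constant $\epsilon$ of Section II is any number such that $2\epsilon\le\epsilon_0$ and $\mathcal T$ contains the $2\epsilon$-neighborhood of $\mathcal C$.

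Exponential moments of a sum sampled without replacement are at most those with replacement [15]. Hence, for fixed $S$ and $\ell\ge1$,

$$\mathbb E\,e^{K\theta_\ell\cdot M_\ell(S)}\le e^{a'K|\theta_\ell|^2/2}\qquad(|\theta_\ell|\le\epsilon_0). \tag{6}$$

For $\theta=(\theta_1,\dots,\theta_L)$ define the signal and crosstalk fields

$$u_j^m=m\cdot\xi_j^0,\qquad h_j(\theta)=\sum_{\ell\ge1}\theta_\ell\cdot\xi_j^\ell .$$

On $\{m\in\mathcal T,\ |\theta_\ell|\le\epsilon_0\text{ for all }\ell\}$ consider the probability measure

$$\mathbf P(dm,d\theta,S)\propto\exp\Big(-\frac K2\big(|m|^2+|\theta|^2\big)+\sum_{j\in S}\big(u_j^m+h_j(\theta)\big)\Big)dm\,d\theta. \tag{7}$$

Without the constraints, $S$ would have law $\mu$. Given $S$, the variables $m,\theta_1,\dots,\theta_L$ would then be independent Gaussians with means $M_\ell(S)$ and covariance $I/K$. Write $\mathbf P_m$ for $\mathbf P$ conditioned on $m$.

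Given all the fields, $S$ has law $\nu_{u^m+h(\theta)}$, where

$$\nu_u(S)=e^{\sum_{j\in S}u_j}/Z(u).$$

For any law $\nu$, put $\nu_j=\nu(j\in S)$. The Dirichlet form of its Metropolis dynamics is

$$\mathcal E_\nu(Y)=\frac1{2(N-K)}\sum_{S\sim S'}\min\big(\nu(S),\nu(S')\big)\big(Y(S)-Y(S')\big)^2,$$

where the sum runs over ordered pairs related by a joint flip. We write $\operatorname{osc}u=\max u-\min u$. The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $\phi$ be a function of one map. Suppose it changes by at most $\lambda_j+\lambda_k$ when the place fields of $j$ and $k$ are exchanged. Then $\log\mathbb Ee^{t(\phi-\mathbb E\phi)}\le2t^2\sum_j\lambda_j^2$.*

**Lemma 2.** *Let $\nu=\nu_u$.*

1. *For any $u$ and $j\ne k$, $\ \nu(j,k\notin S)\ge\frac14e^{-2\operatorname{osc}u}$.*
2. *If $\operatorname{osc}u=O(1)$, then $\nu_j=(1+O(f))\,Ke^{u_j}/\sum_ke^{u_k}$.*
3. *If $\operatorname{osc}u=O(1)$, then $\mathrm{Var}_\nu(\sum_{j\in S}v_j)\le\sum_j\nu_jv_j^2$ for all $v$, and $\mathrm{Var}_\nu Y\le C\mathcal E_\nu(Y)$ for all $Y$.*

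**Lemma 3.** *W.o.p., $\frac1N\sum_j\rho_m(x_j)h_j(\theta)^2\le a'|\theta|^2$ for all $m\in\mathcal T$ and all $\theta\in\mathbb R^{2rL}$.*

The tube has fixed dimension. An estimate that holds w.o.p. for each $m$ therefore holds w.o.p. on a grid of any polynomially small mesh. It extends to all of $\mathcal T$ whenever the Lipschitz constant is polynomial in $N$. We call this the *net argument*.

### B. The crosstalk fields are small

Let $\gamma$ be the centered Gaussian law with covariance $I/K$, and set

$$G_\ell(S)=\int_{|\theta_\ell|\le\epsilon_0}e^{K\theta_\ell\cdot M_\ell(S)}\gamma(d\theta_\ell),\qquad \Gamma(m)=\log\nu_{u^m}\Big(\prod_{\ell\ge1}G_\ell\Big).$$

The symmetry of $\gamma$ gives $G_\ell\ge\frac12$, and clearly $G_\ell\le e^{CK}$. The mean $\bar G=\mathbb EG_\ell(S)$ does not depend on $S$, and it is bounded by (6). In particular $|\mathbb E\Gamma|\le CL$.

**Lemma 4.** *For each $m\in\mathcal T$ and $s>0$,*

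$$\mathbb E\,\mathbf P_m(|\theta|>s)\le C^Le^{-cKs^2},\qquad \mathbb E\,\mathbf P_m(\|h\|_\infty>\tau)\le e^{-N^c}.$$

*Proof.* Since $e^\Gamma\ge2^{-L}$, inequality (6) bounds the first expectation by

$$2^L\int_{|\theta|>s}e^{a'K|\theta|^2/2}\,\gamma^{\otimes L}(d\theta)\le C^Le^{-(1-a')Ks^2/4}.$$

By (3), $K\tau^4\ge(L+1)N^{\eta/2}$. For the second bound we may therefore restrict to $|\theta|\le\tau^2$.

Since $\sum_jh_j=0$, we have $\|h\|_\infty\le\operatorname{osc}h$. Put $\Delta_{jk}=h_j-h_k$. If the pair $(j,k)$ attains the oscillation, Lemma 2(1) shows that, given $\theta$, both cells are silent with probability at least $ce^{-2\Delta_{jk}}$. Consequently

$$\mathbf P_m(\operatorname{osc}h>\tau,\ |\theta|\le\tau^2)\le C\sum_{j\ne k}\int e^{2\Delta_{jk}}\,\mathbf 1\{\Delta_{jk}>\tau,\ |\theta|\le\tau^2\}\ \mathbf P_m(d\theta\,|\,j,k\notin S).$$

Now exchange the place fields of $j$ and $k$ in an arbitrary subset of the maps $1,\dots,L$. This changes neither the conditional law on the right nor the law of the maps, so we may average over all such exchanges.

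Under this average, $\Delta_{jk}=\sum_\ell\pm\,\theta_\ell\cdot(\xi_j^\ell-\xi_k^\ell)$ has independent fair signs, and its moment generating function is at most $e^{Ct^2\tau^4}$. The integrand thus has average at most $e^{-t\tau+C(t+2)^2\tau^4}$ for any $t>0$. Taking $t=\tau^{-2}$ bounds the expected sum by $CN^2e^{-1/\tau}$. ∎

Probabilities under $\mathbf P_m$ and $\mathbf P_{m'}$ differ by a factor of at most $e^{CK|m-m'|}$. By Markov's inequality and the net argument, w.o.p., for all $m\in\mathcal T$,

$$\mathbf P_m(|\theta|>\epsilon/4)\le e^{-cK},\qquad \mathbf P_m(\|h\|_\infty>\tau)\le e^{-N^c}. \tag{8}$$

### C. Effect of one additional map

We will use the combinatorial central limit theorem [16]. It says that a centered sum $\sum_j\phi_j(x_j^\ell)$, with $\max_j\|\phi_j\|_\infty\to0$ and convergent variance, is asymptotically Gaussian.

Let $\Lambda_0(z)=\log\mathbb Ee^{\sqrt Kz\cdot M_\ell(S)}$, which does not depend on $S$. Let $\gamma^*$ be the probability law on $|z|\le\epsilon_0\sqrt K$ with density proportional to $e^{\Lambda_0(z)-|z|^2/2}$. By (6), this density is at most $Ce^{-(1-a')|z|^2/2}$. It is invariant under grid rotations, so **$\gamma^*$ has mean zero**.

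The central limit theorem and Lemma 1 give $\Lambda_0(z)\to\frac12z\cdot\Sigma z$. By dominated convergence, the covariance $Q$ of $\gamma^*$ tends to $(I-\Sigma)^{-1}$. Define

$$\zeta_\ell(m)=\frac1{\sqrt N}\sum_j\rho_m(x_j)\xi_j^\ell,\qquad U_\ell(m)=\tfrac12\big(\zeta_\ell\cdot Q\zeta_\ell-\mathbb E\,\zeta_\ell\cdot Q\zeta_\ell\big).$$

By Lemma 1, $U_\ell$ and $\nabla U_\ell$ have bounded moments of every order.

**Lemma 5.** *Let $\nu=\nu_{u^m+h}$, with $m\in\mathcal T$ and a deterministic $h$ satisfying $\|h\|_\infty\le\tau$. Then $X=\nu(G_\ell)/\bar G-1$ satisfies*

$$\|X-fU_\ell(m)\|_q\le C_q\,\omega_0,\qquad \omega_0=f\tau+N^{-1/2}.$$

*Proof.* Put $\Lambda(z)=\log\nu(e^{\sqrt Kz\cdot M_\ell})$ and $w=\Lambda-\Lambda_0$. Then $1+X=\int e^w d\gamma^*$ and $\mathbb EX=0$. Decompose

$$w=z\cdot b+\tilde\Lambda(z)+e(z),\qquad b=K^{-1/2}\sum_j\nu_j\xi_j^\ell,\qquad e=\mathbb E\Lambda-\Lambda_0 ,$$

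so that $b$ and $\tilde\Lambda$ are centered.

Let $v_j=z\cdot\xi_j^\ell/\sqrt K$. Exchanging the place fields of $j$ and $k$ changes $z\cdot b$ by $(v_k-v_j)(\nu_j-\nu_k)$. It changes $\Lambda$ by

$$(v_k-v_j)\int_0^1(\nu_j^t-\nu_k^t)\,dt,$$

where $\nu^t$ is $\nu$ tilted by the linear interpolation between the old and the new $v$. By Lemma 2(2), $\nu^t_j\le Cf$ and $|\nu_j^t-\nu_j|\le Cf(f+|z|/\sqrt K)$.

Lemma 1 now shows that $\Lambda-\mathbb E\Lambda$ and $z\cdot b$ are sub-Gaussian with variance parameter $Cf|z|^2$. Hence $-Cf|z|^2\le e(z)\le0$. It also gives

$$\|\tilde\Lambda(z)\|_q\le C_q\big(f^{3/2}|z|+N^{-1/2}|z|^2\big).$$

Insert these bounds in $e^w=1+w+w^2/2+O(|w|^3e^{|w|})$. We obtain

$$\big\|e^w-1-e(z)-z\cdot b-\tfrac12(z\cdot b)^2\big\|_q\le C_q(f^{3/2}+N^{-1/2})(1+|z|)^6e^{C_qf|z|^2}.$$

Since $f\to0$, the last two factors have bounded integral against $\gamma^*$. The term $z\cdot b$, which is of order $\sqrt f$, integrates to zero. The constant term is fixed by $\mathbb EX=0$. Thus

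$$\big\|X-\tfrac12(b\cdot Qb-\mathbb E\,b\cdot Qb)\big\|_q\le C_q(f^{3/2}+N^{-1/2}).$$

Finally, $\nu_j=f\rho_m(x_j)(1+O(\tau))$, so Lemma 1 gives $\|b-\sqrt f\,\zeta_\ell\|_q\le C_q\tau\sqrt f$. Since $\sqrt f\le\tau$, the lemma follows. ∎

### D. Summing over the maps

Put $U=L^{-1/2}\sum_{\ell\ge1}U_\ell$, with $U=0$ if $L=0$. Write $\omega=N^{-c}(1+\delta)$.

**Lemma 6.** *W.o.p., $\Gamma(m)=\mathbb E\Gamma(m)+\delta\,U(m)+O(\omega)$, uniformly on $\mathcal T$. For each fixed $t>0$, w.o.p., $|U|+|\nabla U|\le N^t$ on $\mathcal T$.*

*Proof.* Fix $m$ and $\ell$. Let primes refer to the network with map $\ell$ removed, so that $e^{\Gamma-\Gamma'}=\int G_\ell\,d\mathbf P'_m$. Split

$$\int(G_\ell/\bar G-1)\,d\mathbf P'_m=X^{\rm g}+X^{\rm b},$$

where $X^{\rm g}$ is the integral over $\{\|h\|_\infty\le\tau\}$. The measure $\mathbf P'_m$ is independent of map $\ell$, and Lemma 4 applies to it. Hence $\mathbb E|X^{\rm b}|\le2e^{-N^c}$. Lemmas 4 and 5 and Minkowski's inequality give $\|X^{\rm g}-fU_\ell\|_q\le C_q\omega_0$.

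In particular, $|X^{\rm b}|\le1/N$ and $|X^{\rm g}|\le1/4$ w.o.p. On this event,

$$\Gamma-\Gamma'-\log\bar G=X^{\rm g}+O\big((X^{\rm g})^2+1/N\big).$$

Off this event the left side is $O(K)$. Therefore

$$\|\Gamma-\Gamma'-\log\bar G-fU_\ell\|_q\le C_q\omega_0 .$$

So, for every $\ell$, the variable $\Gamma-\delta U$ is within $C_q\omega_0$ in $L^q$ of a variable that does not involve map $\ell$. When the maps are revealed one at a time, its martingale increments thus have $L^q$ norm at most $2C_q\omega_0$. Burkholder's inequality yields

$$\|\Gamma-\mathbb E\Gamma-\delta U\|_q\le C_q\sqrt L\,\omega_0=C_q\big(\delta\tau+\sqrt{L/N}\big).$$

The same inequality gives $\|U\|_q+\|\nabla U\|_q\le C_q$. Since $q$ is arbitrary, Markov's inequality and the net argument finish the proof. ∎

### E. Lifetime and barriers

Under $\mathbf P$, the density of $(x,y)$ is

$$p(x,y)\propto(m_1^*+y_1)\,e^{-K|m|^2/2}\,Z(u^m)\,e^{\Gamma(m)}.$$

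The functions $\log Z(u^m)$ and $\mathbb E\Gamma(m)$ are $CK$-Lipschitz and invariant under grid rotations. They are thus independent of $x$ up to $O(f)$. By Lemma 6, w.o.p.,

$$p(x,y)=p_0(y)\,e^{\delta U(m)+O(\omega)},\qquad p_0(y)\propto e^{-K\Phi_N(y)+O(L+1)}, \tag{9}$$

where $\Phi_N(y)=\frac12|m^*+y|^2-\frac1K\log Z(u^{m^*+y})$.

Lemma 2(2) gives $\nabla\Phi_N(0)=O(f)$. Since $|S|$ is fixed, we may center $v$ with respect to $\rho_m$ in Lemma 2(3), which gives $\nabla^2\Phi_N\succeq\nabla^2\Phi-O(f)$. So $\Phi_N$ is uniformly convex, and its minimum lies at distance $O(f)$ from 0. The other terms in the exponents of (9) are $o(K\tau^4)$, as is $\log K$. Hence, for every $x$,

$$\mathbf P(|y|>s\,|\,x)\le e^{-cKs^2}\qquad(s\ge\tau^2). \tag{10}$$

Using the bound on $\nabla U$, we find that the density of $x$ is

$$p(x)\propto e^{\delta U(R_xm^*)+O(\omega)}. \tag{11}$$

We now return from $\mathbf P$ to $\mu_\Omega$. Suppose that $\mathrm{dist}(M_0(S),\mathcal C)>\epsilon/2$. Let $d\ge\epsilon/4$ be the distance from $M_0(S)$ to the $\epsilon/4$-neighborhood of $\mathcal C$. Move by $\epsilon/8$ from the nearest point of that neighborhood towards $M_0(S)$. The ball of radius $\epsilon/16$ around the point reached lies in $\mathcal T$, and within distance $d-\epsilon/16$ of $M_0(S)$.

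The Gaussian weight of this ball exceeds that of the neighborhood by a factor $e^{cK}$. Thus $\mathbf P(|y|>\epsilon/4\,|\,S)\ge\frac12$. The same argument applies to $\theta_\ell$ when $|M_\ell(S)|>\epsilon/2$. By (8) and (10),

$$\mathbf P(S\notin\Omega_{\epsilon/2})\le e^{-cK}. \tag{12}$$

For $S\in\Omega$, the unconstrained Gaussian fields satisfy the constraints of (7) with probability at least $1-e^{-cK}$. With (12), this shows that $\Omega$ is nonempty and that

$$\|\mathbf P(S\in\cdot)-\mu_\Omega\|_{\rm TV}\le e^{-cK}. \tag{13}$$

*Proof of Theorem 1.* Consider the *reflected* dynamics, which rejects moves leaving $\Omega$. It is stationary under $\mu_\Omega$, and it agrees with the true dynamics until such a move is attempted. A joint flip changes each $M_\ell$ by $O(1/K)$, so the attempt must start from $\Omega\setminus\Omega_{\epsilon/2}$. By (12) and (13), the expected number of these attempts before time $t$ is at most $2Kte^{-cK}$. ∎

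The Gaussian description of $m$ given $S\in\Omega$ also shows that

$$\mathbf P\big(|x-x_c(S)|>\tau K^{-1/4}\big)\le Ce^{-c\tau^2\sqrt K}. \tag{14}$$

By (3), $\tau^2\sqrt K\gg\log N+\delta N^t$ for small $t$. So the errors (13) and (14) are negligible compared with the probability of any window of length $K^{-1/4}$ under (11). We conclude that, w.o.p., uniformly in $x$,

$$F(x)=\mathrm{const}-\delta\,U(R_xm^*)+O\big(N^{-c}(1+\delta)\big). \tag{15}$$

## V. Pure diffusion

We prove Theorem 2. Assume $\delta\le N^{-\eta}$. Fix any sequence of maps for which the w.o.p. estimates hold, including the one in Section V B below. Flatness of $F$ follows from (15). By Theorem 1 it suffices to study the reflected dynamics, whose Dirichlet form is $\mathcal E_{\mu_\Omega}$.

Let $\hat{\mathbf P}$ be $\mathbf P$ conditioned on $\|h\|_\infty\le\tau$ and $|y|\le\tau^2$. By (8)–(10) and (13):

* its $S$-marginal $\hat\mu$ is within $e^{-N^c}$ of $\mu_\Omega$ in total variation;
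* its $(x,y)$-density is, uniformly, $1+o(1)$ times a density that depends only on $y$.

In this section, $\langle\cdot\rangle_m$, $\mathrm{Var}_m$ and $\mathrm{Cov}_m$ refer to $\hat{\mathbf P}$ given $m$, and $\nu=\nu_{u^m+h(\theta)}$.

### A. Fast relaxation at fixed clump

Given $m$, the law of $\theta$ has density proportional to $e^{-K|\theta|^2/2}Z(u^m+h(\theta))$ on a convex set. The second derivative of $\log Z$ in a unit direction $\theta'$ is, by Lemmas 2 and 3,

$$\mathrm{Var}_\nu\Big(\sum_{j\in S}h_j(\theta')\Big)\le(a'+o(1))K. \tag{16}$$

So the Hessian of minus the log-density is at least $cK$. The Brascamp–Lieb inequality [17] then gives

$$\mathrm{Var}_m\,\phi(\theta)\le\frac CK\langle|\nabla\phi|^2\rangle_m . \tag{17}$$

Take $\phi=\nu(Y)$, for a function $Y$ of $S$. Its derivative along $\theta'$ is $\mathrm{Cov}_\nu(Y,\sum_Sh_j(\theta'))$, so (16) gives $|\nabla\phi|^2\le K\,\mathrm{Var}_\nu Y$. The law of total variance and Lemma 2(3) yield

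$$\mathrm{Var}_mY\le C\langle\mathcal E_\nu(Y)\rangle_m. \tag{18}$$

### B. Lower bound on the diffusion coefficient

The form $\mathcal D$ is that of the operator

$$\mathcal A\chi(x)=\int\min\big(1,\rho(x')/\rho(x)\big)\big(\chi(x)-\chi(x')\big)dx'$$

on $L^2(\rho)$. Since $\rho$ is bounded above and below, $\mathcal A$ is bounded, and it is invertible on functions of mean zero. Put $\psi=-\rho'/\rho$ and $\chi_*=\mathcal A^{-1}\psi$. Solving $\mathcal A\chi_*=\psi$ for the term $\chi_*(x)$ shows that $\chi_*$ is Lipschitz. Since $\int\chi'\rho=\int\chi\psi\rho$, the Cauchy–Schwarz inequality gives

$$1/D=\int\chi_*\psi\rho\,dx\in(0,\infty).$$

**Lemma 7.** *Uniformly over $Y$ and over $m=R_x(m^*+y)$ with $|y|\le\tau^2$,*

$$|\partial_x\langle Y\rangle_m|^2\le(1+o(1))\frac KD\langle\mathcal E_\nu(Y)\rangle_m .$$

*Proof.* Write $\rho_j,\psi_j,\chi_j$ for the values of $\rho,\psi,\chi_*$ at $x_j-x$. We have $\partial_x\langle Y\rangle_m=\mathrm{Cov}_m(Y,\Psi)$, where $\Psi=\sum_{j\in S}\partial_xu_j^m$ and $\partial_xu^m_j=\psi_j+o(1)$.

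Let $X_*=\sum_{j\in S}\chi_j$, and let $-\mathcal A_\nu$ be the Metropolis generator for $\nu$. Its acceptance probabilities are $k_{ij}=(1+o(1))\min(1,\rho_j/\rho_i)$. Then

$$\mathcal A_\nu X_*=\sum_{i\in S}\frac1{N-K}\sum_{j=1}^Nk_{ij}(\chi_i-\chi_j)-\frac1{N-K}\sum_{i,j\in S}k_{ij}(\chi_i-\chi_j).$$

The summand of the first term is $\psi_i+o(1)$, and it does not depend on $S$. The second term changes by $O(f)$ in a joint flip. So $\Psi-\mathcal A_\nu X_*$ changes by $o(1)$ in any joint flip. By Lemma 2(3), its variance is $o(K)$. Consequently

$$\mathrm{Cov}_\nu(Y,\Psi)=\mathcal E_\nu(Y,X_*)+o(\sqrt K)\sqrt{\mathrm{Var}_\nu Y}. \tag{19}$$

Lemma 2(2), applied also with cell $j$ removed, gives $\nu(i\in S,\,j\notin S)\,k_{ij}=(1+o(1))f\min(\rho_i,\rho_j)$. For any vector $v$ it follows that

$$\mathcal E_\nu\Big(\sum_{j\in S}v_j,\ X_*\Big)=\frac KN\sum_j\big(\rho_j\psi_j+o(1)\big)v_j . \tag{20}$$

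First take $v_j=\chi_j$. Then $\mathcal E_\nu(X_*)=(1+o(1))K/D$, and (19) gives

$$|\mathrm{Cov}_\nu(Y,\Psi)|\le(1+o(1))\sqrt{K\mathcal E_\nu(Y)/D}. \tag{21}$$

Next take $v=h(\theta')$ with $|\theta'|=1$. Lemma 3 gives $\frac1N\sum_j|v_j|\le C$. By Lemma 1 and the net argument, w.o.p., for all $x$,

$$\Big|\frac1N\sum_j\rho_j\psi_jv_j\Big|\le\sqrt L\,\max_{\ell\ge1}\Big|\frac1N\sum_j\rho_j\psi_j\xi_j^\ell\Big|\le\sqrt L\,N^{(\eta-1)/2}=o(1).$$

By (16), (19) and (20), $|\nabla_\theta\,\nu(\Psi)|=o(K)$. Hence $\mathrm{Var}_m\nu(\Psi)=o(K)$ by (17). Finally,

$$\mathrm{Cov}_m(Y,\Psi)=\langle\mathrm{Cov}_\nu(Y,\Psi)\rangle_m+\mathrm{Cov}_m\big(\nu(Y),\nu(\Psi)\big).$$

The first term is bounded by (21). The second is $o(\sqrt K)\langle\mathcal E_\nu(Y)\rangle_m^{1/2}$ by (18). ∎

Let $\phi(x)$ be $\sqrt2\cos kx$ or $\sqrt2\sin kx$, with $k\ge1$, and put $\varphi=\phi(x_c)$. Let $Y$ be a uniformly bounded function on $\Omega$, extended by zero. By (14), $\mu_\Omega(Y\varphi)$ equals the $\hat{\mathbf P}$-average of $\langle Y\rangle_m\phi(x)$, up to $o(1)$.

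Replace the density of $(x,y)$ by its $x$-independent approximation, integrate by parts in $x$, and apply Lemma 7. Since $\mathcal E_\nu$ is concave in $\nu$, the $\hat{\mathbf P}$-average of $\mathcal E_\nu(Y)$ is at most $\mathcal E_{\hat\mu}(Y)$. This differs from $\mathcal E_{\mu_\Omega}(Y)$ by at most $CKe^{-N^c}$. We obtain

$$|\mu_\Omega(Y\varphi)|\le(1+o(1))\sqrt{\frac{K\mathcal E_{\mu_\Omega}(Y)}{Dk^2}}+o(1). \tag{22}$$

### C. Upper bound on the diffusion coefficient

Typical configurations under $\mu_\Omega$ have two properties. First, the empirical law of $(x_j-x_c)_{j\in S}$ converges weakly to $\rho\,dx$ in probability. This follows from Lemma 2(2,3) under $\hat{\mathbf P}$, together with (14).

Second, with probability tending to one, uniformly over the flips $S'=S\setminus\{i\}\cup\{j\}$,

$$\frac{\mu(S')}{\mu(S)}=(1+o(1))\frac{\rho(x_j-x_c)}{\rho(x_i-x_c)}. \tag{23}$$

To see this, write $M=(M_1,\dots,M_L)$. The logarithm of the ratio is

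$$M_0\cdot(\xi_j^0-\xi_i^0)+h_j(M)-h_i(M)+O\big((L+1)/K\big).$$

Given $S\in\Omega$, the vector $\theta-M$ is Gaussian under $\mathbf P$, conditioned on an event of probability near one. So $\|h(\theta)-h(M)\|_\infty\le C\sqrt{L\log N/K}$ with probability tending to one. Together with (8) and $M_0=R_{x_c}m^*+o(1)$, this proves (23).

Now take a smooth $\chi$ with $\int\chi'\rho=1$, and subtract a constant so that $\int\chi\rho=0$. Define a corrected position

$$\tilde x(S)=x_c+\frac1K\sum_{l\in S}\chi(x_l-x_c).$$

Then $\tilde x-x_c\to0$ in probability. A joint flip inside $\Omega$ changes $x_c$ by $\Delta x_c=O(1/K)$, and it changes $\tilde x$ by

$$\Delta x_c\Big(1-\frac1K\sum_{l\in S}\chi'(x_l-x_c)\Big)+\frac{\chi(x_j-x_c)-\chi(x_i-x_c)}K+O(K^{-2}).$$

This change is always $O(1/K)$, and its first term is $o(1/K)$ for typical $S$. The position $x_c$ is asymptotically uniform and $\int\phi'^2=k^2$. The two properties above therefore give

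$$\limsup K\mathcal E_{\mu_\Omega}\big(\phi(\tilde x)\big)\le k^2\mathcal D(\chi). \tag{24}$$

### D. The Brownian limit

Let $-B$ be $K$ times the generator of the reflected dynamics. Let $\sigma$ be any weak limit point, on $[0,\infty]$, of the spectral measures of $B$ at $\varphi$. It is a probability measure.

The spectral measures at $\phi(\tilde x)$ have the same limit, because $\phi(\tilde x)-\varphi\to0$ in $L^2(\mu_\Omega)$. Optimizing (24) over $\chi$ gives $\int s\,d\sigma\le Dk^2$.

For $s_0>0$, apply (22) to $Y=(s_0+B)^{-1}\varphi$. This function is bounded by $\sqrt2/s_0$ and satisfies $K\mathcal E_{\mu_\Omega}(Y)\le\mu_\Omega(Y\varphi)$. It follows that $\int(s_0+s)^{-1}d\sigma\le1/(Dk^2)$. Letting $s_0\to0$ and adding the two bounds, we get

$$\int\Big(\frac s{Dk^2}+\frac{Dk^2}s-2\Big)d\sigma\le0 .$$

Thus $\sigma$ is the point mass at $Dk^2$, and

$$e^{-tB}\varphi-e^{-Dk^2t}\varphi\to0\quad\text{in }L^2(\mu_\Omega).$$

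By the Markov property and induction on the number of times, all joint trigonometric moments of $x_c(S_{Kt})$ converge to those of the stationary Brownian motion. This proves Theorem 2. ∎

## VI. Pinning and freezing

### A. Pinning

We prove Theorem 3. Here $L\ge\delta^2\to\infty$. By the combinatorial central limit theorem, the vectors $\zeta_\ell(R_xm^*)$ converge jointly to Gaussian vectors with cross-covariance $C_\rho(x-x')\Sigma$. Their moments converge too, by Lemma 1. Hence

$$\mathbb E\,U_\ell(R_xm^*)\,U_\ell(R_{x'}m^*)\to\tfrac12C_\rho(x-x')^2\,\mathrm{tr}\big[\big((I-\Sigma)^{-1}\Sigma\big)^2\big],$$

which is (5). The $U_\ell$ are independent, so Lyapunov's theorem gives the finite-dimensional convergence of $U(R_xm^*)$ to $W$. The bound $\|\nabla U\|_q\le C_q$ gives tightness. The first assertion now follows from (15).

A continuous Gaussian process on the ring whose increments between distinct points all have positive variance has almost surely a unique maximizer [18]. To apply this to $W$ we need $|C_\rho(s)|<C_\rho(0)$ for $s\neq0$.

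We have $C_\rho(s)=2\sum_{n\ge1}|\hat\rho_n|^2\cos ns$, and $\hat\rho_1\ne0$ by (B). Equality would therefore force $s=\pi$ and $\rho(x)+\rho(x+\pi)\equiv2$. The entire function $\rho$ would then omit the values 0 and 2. It would be constant by Picard's theorem, which is a contradiction.

So, for small $c_\varsigma$ and large $N$, the following holds with probability at least $1-\varsigma/2$. There is an arc $I$ of length $\varsigma$ such that $F\ge\min F+2c_\varsigma\delta$ outside $I$. Since $F\ge0$, covering the complement of $I$ by windows gives

$$\mu_\Omega(x_c\notin I)\le Ke^{-2c_\varsigma\delta}.$$

By stationarity, the reflected dynamics visits $\{x_c\notin I\}$ before time $e^{c_\varsigma\delta}$ with probability at most $2K^2e^{-c_\varsigma\delta}$, which tends to zero. Since $\delta=o(K)$, Theorem 1 transfers this bound to the true dynamics. ∎

### B. Freezing

We prove Theorem 4. Lemmas 1 and 2 do not involve $L$ and remain available. Add an independent map $L+1$, and let $\Omega^+$ and $\mu^+$ be the retrieval set and retrieval state of the enlarged network.

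Lemma 2, applied to $\nu_{u^{m^*}}$, provides a deterministic $S$ with $\mathrm{dist}(M_0(S),\mathcal C)\le\epsilon$. By Lemma 1, it lies in $\Omega^+\subset\Omega$ except with probability $e^{-cK}$. We may discard the event that $\Omega^+$ is empty, because the quantities averaged below are $O(K)$.

Put $H_\ell=\frac K2|M_\ell|^2$ and $\bar H=\mathbb EH_\ell(S)$. For fixed $S$, the $H_\ell(S)$ are independent and uniformly sub-exponential, by Lemma 1. Bernstein's inequality and a union bound over at most $N^K$ configurations give

$$\mathbb E\max_S\frac1{L+1}\sum_{\ell=1}^{L+1}H_\ell(S)\le\bar H+C\sqrt{\frac{K\log N}L}=\bar H+o(1).$$

Write $H=H_{L+1}$. By symmetry among the maps $1,\dots,L+1$, we get $\mathbb E\mu^+(H)\le\bar H+o(1)$.

Let $\nu=\mu_\Omega(\cdot\,|\,|M_{L+1}|\le\epsilon)$. The measure $\mu_\Omega$ is independent of the new map. So its expected total variation distance to $\nu$ is at most $e^{-cK}$, and $\mathbb E\nu(H)=\bar H+o(1)$.

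Put $\tilde H=H-\nu(H)$. We have $\mu^+\propto e^H\nu$. The convexity of $t\mapsto\log\nu(e^{t\tilde H})$ and the inequality $e^t\ge1+t+\frac13\min(t^2,1)$ give

$$\mu^+(H)-\nu(H)\ge\log\nu(e^{\tilde H})\ge c\,\nu\big(\min(\tilde H^2,1)\big).$$

The expectation of the left side tends to zero. Therefore $H(S)-H(S')\to0$ in probability, for independent samples $S,S'$ of $\mu_\Omega$.

These samples are independent of map $L+1$. Consider deterministic sets with $|S\cap S'|/K\to s<1$. The pair $\sqrt K(M_{L+1}(S),M_{L+1}(S'))$ converges to a Gaussian pair with covariances $\Sigma$ and cross-covariance $s\Sigma$. So $H(S)-H(S')$ has a nondegenerate limit.

By compactness, for each $\varsigma>0$ and large $N$, the quantity $\mathbb E\min((H(S)-H(S'))^2,1)$ is bounded below uniformly over pairs with $|S\cap S'|\le(1-\varsigma)K$. Such pairs must therefore have vanishing probability. Finally, $|x_c(S)-x_c(S')|\le C|S\setminus S'|/K$ on $\Omega$. ∎

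## VII. Conclusion

### A. Summary of results

Hebbian storage of many random maps need not pin the clump. For kernels satisfying (A) and (B), and in the range (3), the crosstalk barriers are governed by $f\sqrt L$. With $N^{2/3}$ active cells, the network holds $N^{2/3-\eta}$ maps for any fixed $\eta>0$. In each of them the clump explores the ring in a time of order $K$, while leaving the map takes a time exponential in $K$. The competition between diffusion and transitions described in [1] is absent in this regime. Above the exponent $2/3$, and off the boundary line $\lambda=\kappa$, the retrieval state is pinned or frozen.

### B. Biological relevance

The sparsity used here is a low firing probability per time bin, even inside the place field. It differs from the partial activity studied in [1], where some cells have no field in a given map. The results are asymptotic, and we have not estimated the constants at realistic sizes. As in [1], the place fields tile each map regularly, and the proof uses this. The retrieval state is shown to be long-lived under (3). We do not claim that it dominates the full Gibbs measure.

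### C. Possible extensions

The proofs do not cover two-dimensional maps or the boundary lines of the phase diagram. Nor do they cover the box kernel of [1], which has infinitely many harmonics of both signs. The limit $2/3$ concerns a fixed kernel, with every cell taking part in every map. It may change if the width of the kernel or the fraction of participating cells varies with $N$.

## Appendix A: Admissible kernels

Let $a_k=a(1-\frac k{r+1})$ with $0<a<1$. Condition (A) is clear. In this appendix the constants depend on $a$ but not on $r$.

For $\mathbf t\in[\frac12,1]^r$, let $m$ have cosine components $\sqrt{2a_k}\,t_k$ and zero sine components. Then $\rho_m\propto e^{-V}$ with $V(x)=2\sum_ka_kt_k(1-\cos kx)$. For $|x|\le\pi$,

$$c\min(r^3x^2,\,r)\le V(x)\le r^3x^2 .$$

For the lower bound, keep only the terms $k\le n=\lfloor r/2\rfloor$. If $|x|\le\pi/n$, use $1-\cos kx\ge2k^2x^2/\pi^2$. Otherwise use $\sum_{k\le n}\cos kx\le\pi/(2|x|)\le n/2$. It follows that

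$$\int x^2\rho_m\,dx\le Cr^{-3},\qquad\int x^4\rho_m\,dx\le Cr^{-6}.$$

In particular, $\int\rho_m\cos kx\,dx\ge1-C/r$ for $k\le r$. For large $r$, the continuous map $\mathbf t\mapsto(\int\rho_m\cos kx\,dx)_k$ therefore sends the cube into itself. Brouwer's theorem gives a fixed point. Since $\rho_m$ is even, this is a critical point $m^*$ of $\Phi$, and its first harmonic is nonzero.

The Hessian at $m^*$ is $I-\mathrm{Cov}_\rho\,\xi$. We have $|\xi''|^2\le2r^5$. So, for a unit vector $v\perp\xi'(0)$, Taylor's formula gives

$$\mathrm{Var}_\rho(v\cdot\xi)\le Cr^5\int x^4\rho\,dx\le C/r .$$

For large $r$, the Hessian is thus positive definite on a hyperplane. It also has a null vector, by translation invariance. This proves (B).

## Appendix B: Proofs of Lemmas 1–3

*Lemma 1.* This is Maurey's martingale argument [19]. Reveal the place fields in order of decreasing $\lambda_j$. Two possible values for cell $j$ can be coupled by one exchange with a cell not yet revealed. The corresponding martingale increment is therefore at most $2\lambda_j$ in absolute value. Azuma's bound gives the claim. ∎

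*Lemma 2.* For part 1, exchange an active cell $j$ with each silent cell. Double counting gives

$$(N-K)\,e^{-\operatorname{osc}u}\,\nu(j\in S)\le K\,\nu(j\notin S).$$

Since $2K\le N-1$, we get $\nu(j\notin S)\ge\frac12e^{-\operatorname{osc}u}$. Now repeat the argument for $k$ among the remaining cells.

For part 2, remove a uniformly chosen cell $i$ from $S\sim\nu$, and call the rest $S^-$. Given $S^-$, the law of $i$ is proportional to $e^{u_i}$ outside $S^-$. Hence $\nu_j$ is $K$ times the mean of

$$\mathbf 1\{j\notin S^-\}\ e^{u_j}\Big/\sum_{k\notin S^-}e^{u_k}.$$

The denominator is $(1-O(f))\sum_ke^{u_k}$, which gives the upper bound. In particular, $j\in S^-$ has probability $O(f)$, which gives the lower bound.

For part 3 we use Theorem 1.1 of [20]. It concerns laws on $K$-element sets whose generating polynomial is strongly log-concave. For such a law, the chain that removes a uniform element and resamples it conditionally has spectral gap at least $1/K$. Here the generating polynomial is a rescaled elementary symmetric polynomial, which is real stable and hence strongly log-concave. Thus

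$$\mathrm{Var}_\nu Y\le K\times\big(\text{mean of }\mathrm{Var}(Y\,|\,S^-)\big).$$

For $Y=\sum_Sv_j$, bounding the conditional variance by the conditional mean of $v_i^2$ gives $\sum_j\nu_jv_j^2$. For general $Y$, the right side is a Dirichlet form with jump rates at most $C/N$. The Metropolis rates are at least $c/N$, so this form is at most $C\mathcal E_\nu(Y)$. ∎

*Lemma 3.* Fix $m$ and a small $t>0$. Use the scalar product $(v,v')=\frac1N\sum_j\rho_m(x_j)v_jv'_j$ and its norm. By Lemma 1, w.o.p. all the matrices $\frac1N\sum_j\rho_m(x_j)\xi_j^\ell(\xi_j^\ell)^{\mathsf T}$, $\ell\ge1$, have norm at most $\max a_k+t$. Call this event $E$.

For a unit vector $\theta$, put $v_j^\ell=\theta_\ell\cdot\xi_j^\ell$ and $s_n=\sum_{\ell\le n}v^\ell$. Then

$$\|s_n\|^2=\sum_{\ell\le n}\|v^\ell\|^2+2\sum_{\ell\le n}(s_{\ell-1},v^\ell).$$

On $E$, the first sum is at most $\max a_k+t$. The second sum is a martingale, which we stop when $\|s_n\|$ first exceeds 1. By Lemma 1, its increments are conditionally sub-Gaussian with variance parameter $C|\theta_\ell|^2/N$. So the stopped martingale exceeds $t$ with probability at most $e^{-ct^2N}$.

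If it does not, and $E$ holds, then $\|s_n\|^2\le\max a_k+2t<1$ up to and including the stopping time. So no stopping occurs, and the bound holds for $s_L=h(\theta)$.

The unit sphere has a $t$-net of size at most $(3/t)^{2rL}=e^{o(N)}$. A union bound therefore gives, w.o.p.,

$$\sup_{|\theta|=1}\|h(\theta)\|\le(1-t)^{-1}\sqrt{\max a_k+2t}.$$

For small $t$ the right side is strictly less than $\sqrt{a'}$. The net argument in $m$ completes the proof. ∎
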